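# How much synchronization does federated learning over physical channels need? Matching lower and upper bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Mou run federated SGD over noisy physical links and occasionally resynchronize the workers through a coded channel. Over $n$ rounds they use order $\log n$ synchronizations for strongly convex losses and order $\sqrt n$ for non-convex ones. We determine how far these counts can be reduced when the server is arbitrary and the workers combine what they receive linearly. With $m$ workers, $r$ synchronizations and relative channel noise $\rho$, finding an $\varepsilon$-stationary point takes
$$
\Theta\Big(\frac{LD}{\varepsilon^2}+\frac{LD\sigma^2}{m\varepsilon^4}+\frac{\rho L^2D^2}{(r+1)\varepsilon^4}\Big)
$$
rounds, where $L$ is the smoothness, $D$ the initial gap and $\sigma^2$ the gradient noise. The centralized rate therefore costs a number of synchronizations that is independent of the horizon but linear in $m$. For strongly convex losses the channel contributes an error of exact order $n^{-(r+1)}$, so one synchronization is necessary and sufficient. The lower bounds hold for the actual quantized, post-coded link.

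## 1 Introduction

Sending gradients as uncoded signals saves the cost of error correction. On the uplink, unbiased channel noise simply adds to the sampling noise. On the downlink, it enters each worker's copy of the model and stays there. The server does not observe this noise, so it gradually loses track of where the gradients are being evaluated.

Zhang and Mou [ZM25] control this drift with three tools. Post-coding makes a quantized Gaussian link unbiased. A scale-adaptive transformation makes its noise proportional to the transmitted value. Finally, the exact model is broadcast through a coded channel at intervals over which the stepsizes sum to at most $1/(2L)$. They recover the centralized rates with order $(L/\mu)\log n$ synchronizations for $\mu$-strongly convex losses, and order $\sqrt n$ for non-convex losses.

These counts are only shown to be sufficient. Moreover, minibatch SGD already reaches the non-convex rate with order $\sqrt n$ coded broadcasts and no physical downlink. This leads us to ask:

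> How many coded synchronizations are unavoidable when all other updates travel over a physical downlink?

We answer this question for all protocols with *linear receivers*. The server may follow any rule, and each worker queries a linear combination of its received vectors and its own past gradients. There are three contributions.

- **Non-convex losses.** We prove a lower bound of order $\rho L^2D^2/((r+1)\varepsilon^4)$ rounds. With boundedly many synchronizations, the complexity is thus $\varepsilon^{-4}$ rather than $\varepsilon^{-2}$, even with exact gradients and a perfect uplink.
- **Strongly convex losses.** We prove that the squared error is at least $R^2(c\rho/n)^{r+1}$, where $R$ is the initial distance. Each synchronization buys at most one power of $n$.
- **A matching algorithm.** Both bounds are attained by changing only the schedule of [ZM25]. This reduces their $\sqrt n$ synchronizations to order $\rho mLD/\sigma^2$, and their $\log n$ synchronizations to one.

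Both lower bounds come from a construction that we call a *blind chain*. The coordinates form blocks, and a block is revealed only after some worker lands near a distant target in the previous block. Until then, that worker's gradients say nothing about half of its coordinates in the previous block. The server must steer these coordinates without feedback. Travelling a distance $K$ with unit precision then costs either one synchronization or order $\rho K^2$ rounds.

Section 2 gives the model and Section 3 the algorithm. The theorems appear in Section 4 and their proofs in Section 5. Section 6 discusses what remains open.

**Notations:** We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ is the Euclidean or operator norm. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letter $C$ denotes universal constants.

### 1.1 Additional related works

The closest work is [ZM25], from which we take the link model and the synchronization mechanism. Convergence guarantees under imperfect downlinks also appear in [AGKP22, WS22, HCL26]. We know of no earlier lower bound on the number of synchronizations in this setting.

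Jha, Mayekar and Tyagi [JMT21] prove lower bounds for linear analog coding of the uplink in convex optimization, with a noiseless downlink. Lower bounds under compression appear in [HCYY22, GTR24, Tyu25]. For unbiased downlink compression with relative variance $\rho$ and exact gradients, the tight complexity is $(1+\rho)LD/\varepsilon^2$ [GTR24]. There the server knows the error it has introduced. Our bounds show that the exponent of $\varepsilon$ doubles when it does not.

Our proofs use several existing ideas.

- Functions that reveal their coordinates one at a time underlie the lower bounds of [CDHS20, ACD+23]. Splitting such a chain between workers appears in [AS15].
- Comparing a run with one driven by truncated oracles is a standard device; see [WWS+18].
- The upper bounds combine minibatching [DGSX12], repetition, and the descent and drift arguments of [GL13, ZM25].

The new ingredient is the blind chain, which is hard to traverse even when the server knows the next target.

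## 2 Problem setup

There are $m\ge2$ workers, and the objective is $F=\frac1m\sum_jF_j$ on $\mathbb R^d$. At any point, worker $j$ can draw a fresh unbiased estimate of $\nabla F_j$. The initial model is $0$.

### 2.1 Models for physical links

A *link* is a family of distributions on $\mathbb R$ indexed by input symbols. A vector is sent using one symbol per coordinate. Given the symbols, the outputs are independent across coordinates, receivers and rounds.

**Assumption 1.** There are constants $\rho>0$, $\rho_0\in(0,1]$ and $\kappa\ge3$ with the following properties.

(a) For every $\omega>0$, some randomized encoder delivers each $u\in\mathbb R^d$ as a vector $\hat u$ with
$$\mathbb E\hat u=u,\qquad \mathbb E\|\hat u-u\|^2\le\rho(\|u\|^2+\omega^2d).$$

(b) If the output for a symbol has mean $w$ and variance $v$, then $v\ge\rho_0w^2$, and its fourth central moment is at most $\kappa v^2$.

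The upper bounds use only (a), and the lower bounds use only (b).

**The post-coded link.** In [ZM25], a symbol consists of a scale $A>0$, whose exponent is delivered exactly, and one of $q\ge4$ levels $z_i\in[-1,1]$. The output is $AY_i$, where $Y_i\in[-1,1]$ results from adding Gaussian noise to $z_i$, quantizing and post-coding. Their Lemma 2 gives (a) with $\rho=4(4v^*+\Delta^2)$, where $\Delta$ is the level spacing and $v^*$ the post-coding variance.

For (b), note that Gaussian noise reaches every quantizer cell, so all the $Y_i$ have the same support. This support has at least two points, because two interior levels have different means. Hence $\rho_0:=\min_i\operatorname{var}(Y_i)>0$. Since $|Y_i|\le1$, part (b) holds with $\kappa=4/\rho_0$.

**The Gaussian link.** With ideal converters, the output is $A(z+\sigma_cZ)$, where $|z|\le1$ and $Z$ is standard normal. Take $A$ to be the smallest of $\omega,2\omega,4\omega,\dots$ that is at least the absolute value being sent. For $\sigma_c\le1$, Assumption 1 then holds with $\rho=4\sigma_c^2$, $\rho_0=\sigma_c^2$ and $\kappa=3$.

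### 2.2 Protocols with linear receivers

An *$(n,r)$-protocol* has $n$ rounds. Round $k$ consists of three steps.

1. The server declares the round physical or coded. In a physical round it sends each worker any vector of symbols. In a coded round, also called a *synchronization*, it sends each worker any vector of $\mathbb R^d$ exactly. Let $\hat w_k^{(j)}$ be what worker $j$ receives.
2. Worker $j$ draws a gradient estimate $g_k^{(j)}$ at
$$
x_k^{(j)}=\sum_{l\le k}\alpha^{(j)}_{kl}\hat w_l^{(j)}+\sum_{l<k}\beta^{(j)}_{kl}g_l^{(j)},\tag{1}
$$
where the server chooses the real coefficients.
3. The server observes every $g_k^{(j)}$.

All of the server's choices, and its final output $\hat\theta$, are measurable functions of a random seed and the gradients observed so far. At most $r$ rounds are coded.

This class contains the algorithm of [ZM25]. It also allows any server optimizer, adaptive synchronization times, worker-specific messages, direct model broadcasts, worker momentum and local steps. The uplink is perfect, which only strengthens the lower bounds, since the server can simulate a noisy one. Our algorithm uses the physical link in both directions.

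## 3 SGD with repeated physical broadcasts

Splitting an update into $M$ equal transmissions divides the variance of the resulting drift by $M$. We combine this with minibatching over the same number of rounds. The server holds $\theta_s$, worker $j$ holds $\theta_s^{(j)}$, and all start at $0$.

**Algorithm 1.** Let $\eta=1/(12L)$. Epoch $s=0,1,\dots$ has $2M_s$ rounds.

1. For $M_s$ rounds, each worker draws a gradient estimate at $\theta_s^{(j)}$ and sends it over the physical uplink. Let $u_s$ be the average of the $mM_s$ received vectors.
2. The server sets $\theta_{s+1}=\theta_s-\eta u_s$.
3. For $M_s$ rounds, the server broadcasts $\sqrt{mM_s}\,u_s$, encoded afresh each time. On receiving $\hat w$, a worker subtracts $\eta\hat w/(M_s\sqrt{mM_s})$ from its copy.
4. If a synchronization is scheduled, the last broadcast is replaced by a coded one, which sets every copy to $\theta_{s+1}$.

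The factor $\sqrt{mM_s}$ makes the noise floor $\omega^2d$ average out on the downlink as it does on the uplink. The workers use only the operations of [ZM25].

## 4 Theoretical guarantees

### 4.1 Technical assumptions

**Assumption 2.** Every $F_j$ is $L$-smooth. The estimate $g$ drawn by worker $j$ at $\theta$ satisfies
$$
\mathbb E\|g\|^2\le\sigma_j^2+\lambda\|\nabla F(\theta)\|^2,\qquad\text{where }\ \frac1m\sum_j\sigma_j^2\le\sigma^2 .
$$

The moment bound is Assumption 3 of [ZM25]. For smooth, strongly convex $F$, it is equivalent to their Assumption 2 up to the value of $\lambda$. They state smoothness for $F$ only, but their proofs take each worker's mean gradient to be $\nabla F$. Our assumption covers that case and also allows distinct $F_j$.

We write $\bar\sigma^2=(1+\rho)(\sigma^2+\omega^2d)$. An instance is *noiseless* if its gradients are exact and Assumption 2 holds with $\sigma=0$ and $\lambda=49$. Our hard instances are noiseless, so they are admissible for every $\sigma\ge0$ and $\lambda\ge49$.

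### 4.2 Results under strongly convex settings

**Theorem 1.** *Under Assumptions 1 and 2, consider instances in which $F$ is $\mu$-strongly convex and its minimizer satisfies $\|\theta^*\|\le R$.*

*(a) Let $L\ge5\mu$. For all $n\ge1$ and $r\ge0$, there is a dimension in which every $(n,r)$-protocol has a noiseless instance with*
$$
\mathbb E\|\hat\theta-\theta^*\|^2\ge R^2\Big(\frac{c\rho_0}{n}\Big)^{r+1}.
$$
*Here $c>0$ depends only on $\kappa$.*

*(b) For $n\ge n_0(L/\mu,\lambda,\rho,r)$, Algorithm 1 can be scheduled with at most $n$ rounds and $r$ synchronizations so that*
$$
\mathbb E\|\hat\theta-\theta^*\|^2\le R^2\Big(\frac{C_1\rho}{n}\Big)^{r+1}+\frac{C\bar\sigma^2}{\mu^2mn}.
$$
*Here $C_1$ depends only on $L/\mu$ and $r$.*

Section 5.2 contains the proof.

The second term in (b) is the centralized statistical error. For noiseless instances it vanishes as $\omega\to0$, so the exponent $r+1$ is exact.

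With no synchronization, an error of order $\rho_0R^2/n$ remains, however many workers there are and however small their noise is. With one synchronization, the dependence on $R$ moves to order $n^{-2}$. Thus exactly one synchronization is needed for the $1/n$ term to have its centralized form.

### 4.3 Results under non-convex settings

Consider instances with $F(0)-\inf F\le D$. A protocol *succeeds* on an instance if $\mathbb E\|\nabla F(\hat\theta)\|^2\le\varepsilon^2$. Put $T=LD/\varepsilon^2$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

*(a) There is $c>0$, depending only on $\kappa$, with the following property. For $T\ge1/c$ and $r\ge0$, there is a dimension in which every $(n,r)$-protocol that succeeds on all noiseless instances has*
$$
n\ge c\Big(T+\frac{\rho_0T^2}{r+1}\Big).
$$

*(b) For $T\ge1$ and $r\ge0$, Algorithm 1 can be scheduled to succeed with at most $r$ synchronizations and*
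$$
n\le C\Big((1+\rho)\big(1+\tfrac\lambda m\big)T+\frac{\bar\sigma^2T}{m\varepsilon^2}+\frac{\rho T^2}{r+1}\Big).
$$

Section 5.3 contains the proof.

Let $n^*(\varepsilon,r)$ be the least $n$ such that, in every dimension, some $(n,r)$-protocol succeeds on all admissible instances.

**Corollary 1.** *For $\lambda\ge49$ and $T$ above a constant depending on $\kappa$,*
$$
n^*(\varepsilon,r)\asymp\frac{LD}{\varepsilon^2}+\frac{LD}{\varepsilon^4}\Big(\frac{\sigma^2}{m}+\frac{\rho LD}{r+1}\Big).
$$
*The implied constants depend only on $\lambda$, $\kappa$ and $\rho/\rho_0$. For the Gaussian link they depend only on $\lambda$.*

*Proof.* For the upper bound, apply Theorem 2(b) with $\omega^2d\le\sigma^2+\varepsilon^2$. Theorem 2(a) gives the two lower-bound terms that do not involve $\sigma$.

For the remaining term we use [ACD+23, Theorem 3]. It states that, for $T$ above a universal constant, any randomized algorithm needs $\Omega(LD\sigma^2/\varepsilon^4)$ queries to reach $\mathbb E\|\nabla F\|\le\varepsilon$, in the worst case over $L$-smooth functions with gap at most $D$ and unbiased oracles with variance at most $\sigma^2$. Give all workers the same such oracle. A protocol can then be simulated with $mn+1$ queries. ∎

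The downlink therefore acts like extra gradient noise of variance $\rho LD/(r+1)$, which does not average over workers. A protocol can match the fully coded complexity up to constants if and only if
$$
r+1\gtrsim\frac{\rho LD}{\varepsilon^2+\sigma^2/m}.
$$
For $\sigma>0$, the right side tends to $\rho mLD/\sigma^2$ as $\varepsilon\to0$. Running longer requires no further synchronizations, but linear speedup in $m$ requires order $m$ of them.

## 5 Proofs

### 5.1 Proofs about the downlink

We first establish one lemma for the lower bounds and one for the upper bounds.

**Blind chains.** Fix an even $C^\infty$ function $\psi:\mathbb R\to[0,1]$ with $\psi=0$ on $[-1,1]$, $\psi=1$ outside $(-2,2)$, and $|\psi'|\le2$. Define
$$
J(z)=z(1-\psi(z)),\qquad\phi(z)=\sqrt{1+z^2}-1,\qquad\delta=\frac1{512\kappa}.
$$
Then $|J|\le2$, $J(z)=z$ on $[-1,1]$, and $J=0$ outside $(-2,2)$. Also $|\phi'|\le1$, $0<\phi''\le1$, and $|\phi'(z)|\ge1/2$ for $|z|\ge1$.

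Take integers $B,N\ge1$, reals $K\ge6$ and $\gamma\in(0,1)$, and resolutions $\ell_1,\dots,\ell_B>0$. Index the coordinates by $(b,h,i)\in[B]\times\{1,2\}\times[N]$. We call $b$ the *block* and $h$ the *half*. The target $a$ has independent entries $a_{bhi}$, uniform on $\{\pm K\ell_b\}$. Set
$$
p_b(x)=\frac1N\sum_{h,i}\psi\Big(\frac{x_{bhi}-a_{bhi}}{\ell_b}\Big),\qquad
\Gamma_b(x)=\psi\Big(\frac{p_b(x)}\delta\Big),\qquad\Gamma_0\equiv0,
$$
$$
y_{bh}(x)=\frac1{2N}\sum_i\Big[\phi\Big(\frac{x_{bhi}-a_{bhi}}{\ell_b}\Big)-\phi\Big(\frac{x_{bhi}+a_{bhi}}{\ell_b}\Big)\Big].
$$
Thus $p_b$ measures how many coordinates miss the target. The gate $\Gamma_b$ equals $0$ when $p_b\le\delta$ and $1$ when $p_b\ge2\delta$. Define the open sets
$$
\Omega_b=\big\{x:\ p_{b'}(x)>2\delta\text{ for all }b'\ge b,\ \text{ and }\ |y_{b'h}(x)|<\gamma\text{ for all }b'>b,\ h\in\{1,2\}\big\}.
$$

A pair of smooth functions $(G_1,G_2)$ depending on $a$ is a *blind chain* if, for each $b$ and $h$, some smooth function $G_h^{[b]}$ satisfies:

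1. $G_h^{[b]}=G_h$ on $\Omega_b$.
2. $G_h^{[b]}$ depends on $a$ only through the blocks $a_1,\dots,a_b$.
3. $G_h^{[b]}$ does not depend on $x_{b'h'i}$ for $b'\ge b$ and $h'\ne h$.

Odd-numbered workers hold $G_1$ and even-numbered workers hold $G_2$. The objective is $G=\pi_1G_1+\pi_2G_2$, where $\pi_1,\pi_2\in[1/3,2/3]$ sum to one.

**Lemma 1.** *Let $t=\lceil\rho_0K^2/32\rceil$, and suppose that*
$$\min\{n,\ r+\lceil n/t\rceil\}<B.\tag{2}$$
*Let $N$ be sufficiently large in terms of $n,m,B,K,\gamma,\kappa$. Then, for every blind chain and every $(n,r)$-protocol with exact gradients, some value of $a$ has the following property. With probability at least $1/2$, the output differs from $a$ by at least $K\ell_B$ in at least $N/4$ coordinates of block $B$.*

The proof is in Section 5.1.1. We will apply the lemma together with two observations.

*Rescaling.* Assumption 1(b) is unchanged when all link outputs are multiplied by a constant. A protocol for the functions $AG_h(\cdot/\zeta)$ therefore yields a protocol for $G_h$ to which Lemma 1 applies.

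*Hessians.* Call $f$ an *average* if it is $1/N$ times a sum of at most $2N$ univariate functions of distinct coordinates, with uniformly bounded first and second derivatives. Then $\|\nabla f\|=O(N^{-1/2})$ and $\|\nabla^2f\|=O(N^{-1})$. If $f_1,f_2$ are averages and $\Phi$ has bounded first and second derivatives on their range, the chain rule gives
$$\big\|\nabla^2[N\Phi(f_1,f_2)]\big\|=O(1).\tag{3}$$
The constant depends only on the derivative bounds. Now sum such terms over $b$, where term $b$ involves only blocks $b-1$ and $b$. The bound at most doubles, because terms of equal parity involve disjoint coordinates.

**Drift of Algorithm 1.** Define
$$
W_s=\mathbb E\|\nabla F(\theta_s)\|^2,\quad U_s=\mathbb E\|u_s\|^2,\quad
E_s=\frac{L^2}m\sum_j\mathbb E\|\theta_s^{(j)}-\theta_s\|^2,\quad\nu_s=\frac{\bar\sigma^2}{mM_s}.
$$
Let $\bar u_s$ be the conditional mean of $u_s$ given all earlier epochs.

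**Lemma 2.** *Suppose every $M_s\ge2\lambda(1+\rho)/m$. Let $s_0\le s$ be the latest epoch that begins just after a synchronization, or $0$ if there is none. Then*
$$
\mathbb E\|\bar u_s-\nabla F(\theta_s)\|^2\le E_s,\qquad U_s\le3W_s+3E_s+\nu_s,\tag{4}
$$
$$
E_s\le\frac\rho{144}\sum_{s'=s_0}^{s-1}\frac{U_{s'}+\nu_{s'}}{M_{s'}}.\tag{5}
$$

The proof is in Section 5.1.2.

#### 5.1.1 Proof of Lemma 1

We define an auxiliary run with a *level* $b_k$. Start from $b_0=0$. Put $b_k=b_{k-1}+1$ if round $k$ is coded or $t$ divides $k-1$, and $b_k=b_{k-1}$ otherwise. By (2), $1\le b_k<B$ for all $k\in[n]$. In round $k$, a worker holding $G_h$ is given the gradient of $G_h^{[b_k]}$ instead.

We show that, with high probability, every query of round $k$ lies in $\Omega_{b_k}$, for all $k$. On that event, property 1 and induction show that the auxiliary and true runs coincide when they use the same randomness.

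Property 2 gives the following fact.

> $(*)$ The auxiliary run, stopped just before its first gradient evaluation at level $b$, is independent of $a_b$. If level $b$ is never reached, the stopped run includes the output.

**Step 1: blocks above the current level.** Fix a deterministic point $x$ and a block $b$. Each coordinate of $x$ is at distance at least $K\ell_b$ from its target with probability at least $1/2$, independently. By Hoeffding's inequality, at least $N/4$ coordinates of the first half are this far, except with probability $e^{-N/8}$. In that case $p_b(x)\ge1/4>2\delta$.

Also, $y_{bh}(x)$ is the mean of $N$ independent centered variables in $[-K,K]$. Hence
$$\mathbb P(|y_{bh}(x)|\ge\gamma)\le2e^{-N\gamma^2/(2K^2)}.$$
By $(*)$, these bounds apply to every query made at a level below $b$. The first also applies to the output, with $b=B$.

It remains to show that $p_b>2\delta$ at queries made at level $b$. Fix $b$ and a worker $j$ holding $G_h$. Let $I$ be the half of block $b$ other than $h$, and let $k_0$ be the first round at level $b$.

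**Step 2: earlier vectors cannot approximate the target.** Let $V\subseteq\mathbb R^I$ be spanned by the restrictions of $\hat w_1^{(j)},\dots,\hat w_{k_0}^{(j)}$. Put $V=\{0\}$ if level $b$ is never reached. Then $\dim V\le n$, and $V$ is independent of $a_b$ by $(*)$.

The sets $\{i:v_i>0\}$, for $v\in V$, form a class of VC dimension at most $n$. By the Sauer–Shelah lemma, there are at most $(N+1)^n$ of them. Each differs from $\{i:a_i>0\}$ in at least $N/4$ places, except with probability $e^{-N/8}$. So, except with probability $(N+1)^ne^{-N/8}$,
$$
\#\{i\in I:|v_i-a_i|\ge K\ell_b\}\ge N/4\qquad\text{for every }v\in V.\tag{6}
$$

**Step 3: the later noise is invisible to the server.** Realize every link output as a function of its symbol and its own independent uniform variable. Call such a variable *hidden* if it belongs to worker $j$ and a coordinate in $I$.

By (1), as long as the gradients are unchanged, changing hidden variables changes only the $I$-coordinates of worker $j$'s queries. By property 3, this changes no gradient at a level at most $b$. Induction shows that all these gradients are functions of the non-hidden randomness, which includes $a$ and the server's seed. The same holds for the event $\{b_k=b\}$ and, on this event, for $k_0$ and all symbols and coefficients up to round $k$.

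Fix $k$. Condition on the non-hidden randomness, with $b_k=b$, and on the hidden variables of rounds up to $k_0$. This determines whether (6) holds; suppose it does. The later hidden variables remain independent and uniform.

By property 3, worker $j$'s earlier gradients vanish on $I$. Therefore, for a now fixed $v\in V$ and every $i\in I$,
$$
X_i:=\frac{x^{(j)}_{k,i}-a_i}{\ell_b}
=\frac{v_i-a_i}{\ell_b}+\sum_{l=k_0+1}^k\frac{\alpha^{(j)}_{kl}\hat w^{(j)}_{l,i}}{\ell_b}
=:e_i+m_i+Z_i.
$$
Here $e_i$ is the first term, $m_i$ is the mean of the sum, and $Z_i$ is its centered part. The $Z_i$ are independent.

**Step 4: the later noise is too large.** The rounds $k_0+1,\dots,k$ are all physical, and there are at most $t-1\le\rho_0K^2/32$ of them. Cauchy–Schwarz and Assumption 1(b) give
$$m_i^2\le\frac{t-1}{\rho_0}\operatorname{var}(Z_i)\le\frac{K^2}{32}\operatorname{var}(Z_i).$$
Suppose $|e_i|\ge K$. If $|m_i|\ge K/2$, then $\operatorname{var}(Z_i)\ge8$. Otherwise $|e_i+m_i|\ge K/2\ge3$. In both cases $\mathbb EX_i^2\ge8$.

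Since $\kappa\ge3$, expanding the independent sum gives $\mathbb EZ_i^4\le\kappa\operatorname{var}(Z_i)^2$. Hence $\mathbb EX_i^4\le8\kappa(\mathbb EX_i^2)^2$. The Paley–Zygmund inequality yields
$$
\mathbb P(|X_i|\ge2)\ge\mathbb P\big(X_i^2\ge\tfrac12\mathbb EX_i^2\big)\ge\frac1{32\kappa}=16\delta.
$$
By (6), the expected number of $i\in I$ with $|X_i|\ge2$ is at least $4\delta N$. Hoeffding's inequality now gives $p_b(x_k^{(j)})>2\delta$, except with conditional probability $e^{-8\delta^2N}$.

Summing over rounds, workers and blocks, the total failure probability is at most
$$
CnmB\Big[(N+1)^ne^{-N/8}+e^{-N\gamma^2/(2K^2)}+e^{-8\delta^2N}\Big].
$$
This is below $1/2$ for large $N$. Averaging over $a$ gives a fixed target with the required property. ∎

#### 5.1.2 Proof of Lemma 2

We have $\bar u_s=\frac1m\sum_j\nabla F_j(\theta_s^{(j)})$. Jensen's inequality and smoothness give the first bound in (4), and hence $\mathbb E\|\bar u_s\|^2\le2W_s+2E_s$.

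The $mM_s$ vectors averaged in $u_s$ are conditionally independent. Those from worker $j$ have conditional second moment at most
$$(1+\rho)\big(\sigma_j^2+\lambda\|\nabla F(\theta_s^{(j)})\|^2\big)+\rho\omega^2d.$$
Since $\frac1m\sum_j\mathbb E\|\nabla F(\theta_s^{(j)})\|^2\le2W_s+2E_s$, we obtain
$$
\mathbb E\|u_s-\bar u_s\|^2\le\nu_s+\frac{2\lambda(1+\rho)}{mM_s}(W_s+E_s)\le\nu_s+W_s+E_s.
$$
This proves the second bound in (4).

In an epoch without synchronization, $\theta^{(j)}-\theta$ changes by a sum of $M_s$ errors. Given $u_s$ and the past, these are independent and centered, with total second moment at most
$$
M_s\cdot\frac{\eta^2}{mM_s^3}\cdot\rho\big(mM_s\|u_s\|^2+\omega^2d\big)\le\frac{\eta^2\rho}{M_s}\big(\|u_s\|^2+\nu_s\big).
$$
Summing these martingale increments and using $L^2\eta^2=1/144$ proves (5). ∎

### 5.2 Proof of Theorem 1

#### 5.2.1 The lower bound

We use a chain whose blocks shrink geometrically. Put $\ell_b=(\gamma/K)^{b-1}$ for $0\le b\le B$, so that $|a_{bhi}|=\gamma\ell_{b-1}$. Define
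$$
G_h(x)=\sum_{b=1}^B\Big\{\frac12\sum_ix_{bhi}^2-\big(1-\Gamma_{b-1}(x)\big)\sum_ia_{bhi}\,\ell_{b-1}J\Big(\frac{x_{bhi}}{\ell_{b-1}}\Big)\Big\}.
$$
On $\Omega_b$, the gated terms with index above $b$ vanish. Deleting them gives a function $G_h^{[b]}$ with properties 1–3, so this is a blind chain.

In the variable $x/\ell_{b-1}$, gated term $b$ has the form
$$\gamma\ell_{b-1}^2\cdot N\big(1-\psi(p_{b-1}/\delta)\big)f.$$
Here $p_{b-1}$ and $f$ are averages, $|f|\le2$, and $p_0:=0$. By (3), the sum of the gated terms has Hessian norm in $x$ at most $\gamma$ times a constant depending on $\delta$. Choose $\gamma=\gamma(\kappa)$ so that this norm is at most $1/12$. Then each $G_h$ is $\frac{13}{12}$-smooth. Also, $G$ is strongly convex with parameter $\frac13-\frac1{12}=\frac14$.

Near $x=a$, every $\Gamma_b$ vanishes and $J$ acts as the identity. Thus $\nabla G_1(a)=\nabla G_2(a)=0$, and $a$ minimizes $G$. Moreover,
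$$\|\nabla G_h(x)\|\le\tfrac{13}{12}\|x-a\|\le\tfrac{13}3\|\nabla G(x)\|,$$
so the instance is noiseless.

Choose $K^2=36n/\rho_0$ and $B=r+2$. Then $t\ge n$, so (2) holds. Lemma 1 gives a target with $\mathbb E\|\hat\theta-a\|^2\ge NK^2\ell_B^2/8$. Since $\|a\|^2=2NK^2\sum_{b\ge1}\ell_b^2\le4NK^2$,
$$
\mathbb E\|\hat\theta-a\|^2\ge\frac{\|a\|^2}{32}\Big(\frac{\gamma^2\rho_0}{36n}\Big)^{r+1}.
$$
Finally, replace $G_h$ by $4\mu\zeta^2G_h(\cdot/\zeta)$, where $\zeta=R/\|a\|$ does not depend on the signs of $a$. The objective is now $\mu$-strongly convex, the local functions are $5\mu$-smooth, and the minimizer has norm $R$. Part (a) follows with $c=\gamma^2/1152$. ∎

#### 5.2.2 The upper bound

We first analyze one *phase*, which starts with all copies equal to the server's model and contains no synchronization. Number its epochs from $0$, and put $V_s=\mathbb E\|\theta_s-\theta^*\|^2$. Below, $C'$ denotes constants depending only on $L/\mu$.

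Let $q=\eta\mu/2$ and $\vartheta=1-q/2$. For a large parameter $P$, the phase has $S=\lceil P^{1/4}\rceil$ epochs, with
$$M_s=\big\lceil Pq(\vartheta^s+\vartheta^{S-1-s})+P^{3/4}\big\rceil.$$
For large $P$, Lemma 2 applies and the phase takes at most $12P$ rounds. Since $1-q\le\vartheta^2$,
$$
\sum_{s<S}\frac{(1-q)^s}{M_s}\le\frac2{Pq^2},\qquad
\sum_{s<S}\frac{(1-q)^{S-1-s}}{M_s}\le\frac2{Pq^2},\qquad
\sum_{s<S}\frac1{M_s}\le\frac2{\sqrt P}.\tag{7}
$$

Strong convexity and smoothness give
$$\langle\nabla F(\theta),\theta-\theta^*\rangle\ge\tfrac\mu2\|\theta-\theta^*\|^2+\tfrac1{2L}\|\nabla F(\theta)\|^2.$$
Expand the update, and apply (4) and Young's inequality:
$$
V_{s+1}\le(1-q)V_s-\frac\eta LW_s+\frac{2\eta}\mu E_s+\eta^2(3W_s+3E_s+\nu_s)
\le(1-q)V_s+\frac{3\eta}\mu E_s+\eta^2\nu_s.
$$
With $E=\max_{s<S}E_s<\infty$, this yields
$$
V_s\le(1-q)^sV_0+\frac{6E}{\mu^2}+\eta^2\sum_{s'<s}(1-q)^{s-1-s'}\nu_{s'}.\tag{8}
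$$

Every $\nu_s$ is at most $\nu_*:=\bar\sigma^2/(mP^{3/4})$. From (4), (8) and $W_s\le L^2V_s$,
$$U_s+\nu_s\le C'\big(L^2(1-q)^sV_0+E+\nu_*\big).$$
Substituting into (5) and using (7) gives
$$E\le C'\rho\Big(\frac{L^2V_0}P+\frac{E+\nu_*}{\sqrt P}\Big).$$
For large $P$, the term in $E$ can be absorbed on the left, so
$$E\le C'\rho\Big(\frac{L^2V_0}{P}+\frac{\bar\sigma^2}{mP^{5/4}}\Big).$$

At $s=S$, the last term of (8) is at most $8\bar\sigma^2/(\mu^2mP)$ by (7). Also $(1-q)^S\le\rho/P$ for large $P$. Hence, once $P$ exceeds a threshold depending on $L/\mu$, $\lambda$ and $\rho$,
$$
V_S\le\frac{C'\rho}PV_0+\frac{9\bar\sigma^2}{\mu^2mP}.\tag{9}
$$

Run $r+1$ phases, with a synchronization between consecutive phases. Use $P=n/(24r)$ in the first $r$ phases, if any, and $P=n/24$ in the last. This takes at most $n$ rounds. Output the server's final model.

Iterating (9) multiplies $R^2$ by at most $(C_1\rho/n)^{r+1}$. The last phase adds $216\bar\sigma^2/(\mu^2mn)$. The statistical terms of earlier phases carry a further factor $O(1/n)$, so they are absorbed for $n\ge n_0$. ∎

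### 5.3 Proof of Theorem 2

#### 5.3.1 The lower bound

Now all blocks have the same size. Take $\ell_b=1$ and $\gamma=\delta/96$, and define
$$
G_h(x)=\sum_{b=1}^B\Big\{\sum_i\phi(x_{bhi}-a_{bhi})-N\gamma\,\Gamma_{b-1}(x)\,J\Big(\frac{y_{bh}(x)}\gamma\Big)\Big\}.
$$
On $\Omega_b$, each summand with index $b'>b$ equals
$$
\sum_i\phi(x_{b'hi}-a_{b'hi})-Ny_{b'h}(x)=\frac12\sum_i\big[\phi(x_{b'hi}-K)+\phi(x_{b'hi}+K)\big].
$$
The right side involves neither $a$ nor the other half of the block. Using it in place of these summands defines $G_h^{[b]}$, so this is a blind chain.

**Lemma 3.** *For every target $a$, the following hold.*

*(i) Each $G_h$ is $L_0$-smooth, where $L_0$ depends only on $\kappa$.*

*(ii) $G(0)-\inf G\le2BNK$.*

*(iii) $\|\nabla G_h\|\le7\|\nabla G\|$ everywhere.*

*(iv) If $p_B(x)>\delta$, then $\|\nabla G(x)\|^2\ge\delta N/144$.*

We prove Lemma 3 in Section 5.3.2. Give the workers the functions $AG_h(\cdot/\zeta)$, where
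$$A=\frac{576L_0\varepsilon^2}{\delta NL},\qquad\zeta^2=\frac{AL_0}L.$$
By (i) and (iii), this instance is $L$-smooth and noiseless. By (ii), its gap is at most $D$ whenever
$$BK\le c_0T,\qquad c_0:=\frac{\delta}{1152L_0}.\tag{10}$$

On the event in Lemma 1, the rescaled output has $p_B\ge1/4$. Part (iv) then gives $\|\nabla F(\hat\theta)\|^2\ge4\varepsilon^2$. If (2) holds, this happens with probability at least $1/2$, and the protocol fails. A successful protocol must therefore satisfy
$$n\ge B\qquad\text{and}\qquad r+\lceil n/t\rceil\ge B.\tag{11}$$
We may assume $n\le2T^2$, so $N$ can be fixed in advance. We may also assume $c_0T\ge6$. Consider two choices that satisfy (10).

- Take $K=6$ and $B=\lfloor c_0T/6\rfloor$. Then (11) gives $n\ge c_0T/12$.
- If $r+1\le c_0T/12$, take $B=2(r+1)$ and $K=c_0T/B\ge6$. Then (11) gives $\lceil n/t\rceil\ge r+2$, so
$$n>(r+1)t\ge\frac{c_0^2}{128}\cdot\frac{\rho_0T^2}{r+1}.$$

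If $r+1>c_0T/12$, then $\rho_0T^2/(r+1)\le12T/c_0$, and the first choice suffices. Otherwise, use the choice that gives the larger bound. This proves part (a). ∎

#### 5.3.2 Proof of Lemma 3

The functions $p_b$ and $y_{bh}$ are averages whose derivative bounds do not depend on $K$. Thus (i) follows from (3) and $0<\phi''\le1$. For (ii), use $G(0)\le BN(K+2\gamma)$ and $G\ge-2\gamma BN$.

For (iii), fix a coordinate $(b,h,i)$. Write $\partial$ for its partial derivative and $z=x_{bhi}-a_{bhi}$. For $h'\in\{1,2\}$,
$$\partial G_{h'}=\mathbf 1\{h'=h\}\,X+Y_{h'},$$
where
$$
X=\phi'(z)-\Gamma_{b-1}\,J'(y_{bh}/\gamma)\,N\partial y_{bh},\qquad
Y_{h'}=-\frac\gamma\delta\,\psi'(p_b/\delta)\,\psi'(z)\,J(y_{b+1,h'}/\gamma),
$$
and $Y_{h'}=0$ if $b=B$. We claim that
$$|Y_{h'}|\le|X|/6.\tag{12}$$

We always have $|Y_{h'}|\le8\gamma/\delta=1/12$. Suppose $Y_{h'}\ne0$. Then $|z|>1$ and $p_b<2\delta$. So fewer than $2\delta N$ coordinates of block $b$ are at distance at least $2$ from their targets.

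View $y_{bh}$ as the mean of $N$ terms, each at most $K$. A coordinate within distance $2$ of its target gives a term at most $\frac12\big(2-(2K-3)\big)\le-K/2$. Therefore
$$y_{bh}\le-K/2+3\delta K<-2\gamma.$$
It follows that $J'(y_{bh}/\gamma)=0$, so $|X|=|\phi'(z)|\ge1/2$. This proves (12).

Since $\pi_h\ge1/3$, (12) gives $|\partial G|\ge|X|/6$ and $|\partial G_{h'}|\le7|X|/6$. This proves (iii), coordinate by coordinate.

For (iv), let $b$ be the first block with $p_b(x)>\delta$. Then $\Gamma_{b-1}(x)=0$, so $X=\phi'(z)$ throughout this block. More than $\delta N$ of its coordinates have $|z|>1$, and each of them has $|\partial G|\ge1/12$. ∎

#### 5.3.3 The upper bound

Run $S=\lceil48T\rceil$ epochs. Put $Q=\lceil S/(r+1)\rceil$, and synchronize after every $Q$ epochs, except at the end of the run. This uses at most $r$ synchronizations. Set
$$
M_s=M=\Big\lceil\max\Big\{1,\ \frac{2\lambda(1+\rho)}m,\ \frac{\bar\sigma^2}{m\varepsilon^2},\ \rho Q\Big\}\Big\rceil,
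$$
and output $\theta_s$ for a uniformly random $s\in\{0,\dots,S-1\}$.

Let bars denote averages over these $s$. Since $\nu_s\le\varepsilon^2$ and $\rho Q\le M$, Lemma 2 gives
$$\bar U\le3\bar W+3\bar E+\varepsilon^2,\qquad\bar E\le(\bar U+\varepsilon^2)/144.$$
Together these imply $\bar E\le(\bar W+\varepsilon^2)/47$.

Use smoothness, (4), and the inequality $2\langle v,w\rangle\ge\|v\|^2-\|v-w\|^2$. They give
$$\mathbb EF(\theta_{s+1})\le\mathbb EF(\theta_s)-\frac\eta2\Big(W_s-E_s-\frac{U_s}{12}\Big).$$
Summing over $s$,
$$
\frac{\varepsilon^2}2\ge\frac{2D}{\eta S}\ge\bar W-\bar E-\frac{\bar U}{12}
\ge\frac34\bar W-\frac54\bar E-\frac{\varepsilon^2}{12}\ge\frac23\bar W-\frac{\varepsilon^2}6.
$$
Thus $\mathbb E\|\nabla F(\hat\theta)\|^2=\bar W\le\varepsilon^2$. The number of rounds is $2SM$, which satisfies the bound in part (b). ∎

## 6 Discussion

For linear receivers, we have determined how far the synchronization requirements of [ZM25] can be reduced.

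- For strongly convex losses, order $\log n$ falls to one, and cannot fall to zero.
- For non-convex losses, order $\sqrt n$ falls to the threshold $r+1\gtrsim\rho LD/(\varepsilon^2+\sigma^2/m)$, and no further.

The lower bounds have a definite scope. They do not cover workers that decode nonlinearly, as with an error-correcting code, or that report their received signals to the server. They use a dimension that grows polynomially with the horizon. They also need distinct local functions: with identical functions and exact gradients, one worker can run gradient descent alone.

Three questions remain open. The first is the optimal count for identical workers with noisy gradients. The second is whether the same tradeoff holds when cost is measured in coded coordinates rather than coded rounds. Our chains do not settle this, because only one block needs correction at a time. The third is the sharp dependence on $L/\mu$ and on large $r$ in Theorem 1.
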